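# The Sharp Contraction Factor of Top-k Sparsification: 3k/d for Bell Shaped Inputs and 6k/d under Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ sparsification with error feedback (TopK-SGD) lets each worker send only $k$ of its $d$ gradient coordinates. Its analysis depends on the fraction $\delta$ of the input energy that the operator keeps. The worst case is $\delta=k/d$. Shi et al. (2019) obtained $\delta\approx2k/d$ from an empirical hypothesis on the sorted input, and left its exact shape open. We first prove that every bell shaped random vector has $\delta\ge1-(1-\frac kd)(1-\frac k{d+1})(1-\frac k{d+2})\approx3k/d$. This bound is sharp, and error feedback preserves its hypothesis for centred gradients with independent coordinates. We then determine the exact shape when the gradient noise has i.i.d. bell shaped coordinates. As $k/d\to0$, the equilibrium histogram becomes triangular and $\delta=(6+o(1))k/d$. Finally, we show that nonconvex TopK-SGD reaches this equilibrium, and that no causal selection rule with the same average budget has an asymptotically smaller residual.

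## 1 Introduction

In synchronous distributed training, $P$ workers minimize $f=\frac1P\sum_pf^p$ over $\mathbb R^d$ by exchanging stochastic gradients $g_t^p$. TopK-SGD reduces this traffic with the update
$$x_{t+1}=x_t-\frac\eta P\sum_{p=1}^P\mathrm{Top}_k(u_t^p),\qquad u_t^p=g_t^p+\epsilon_t^p,\qquad \epsilon_{t+1}^p=u_t^p-\mathrm{Top}_k(u_t^p).\tag{1}$$
Here $\epsilon_0^p=0$, and $\mathrm{Top}_k$ keeps the $k$ entries of largest magnitude. Throughout, $1\le k<d$ and $c=d/k$. The standard analyses use the operator only through
$$\|u-\mathrm{Top}_k(u)\|^2\le(1-\delta)\|u\|^2.\tag{2}$$
This always holds with $\delta=k/d$, the value that random selection also achieves in expectation (Stich et al., 2018).

Shi et al. (2019) observed bell shaped histograms of $u_t^p$. Let $\pi$ be the decreasing rearrangement of $|u|/\|u\|_\infty$. Their main theorem states that $1-\delta=(1-k/d)^2$ is valid if $\pi^2$ is convex and lies below the line $1-i/d$. This hypothesis concerns the algorithm's own state and was supported by plots. They also found their bound loose, and proposed an exact description of $\pi^2$ as future work. We give the sharp bound and the exact description.

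| Input of $\mathrm{Top}_k$ | $\delta$ for $k\ll d$ | Reference |
|---|---|---|
| Arbitrary | at least $k/d$ | Stich et al. (2018) |
| $\pi^2$ convex and below the line | at least $2k/d$ | Shi et al. (2019) |
| Any bell shaped law | at least $3k/d$, attained | Theorem 2 |
| TopK-SGD in equilibrium, i.i.d. bell shaped noise | equal to $(6+o(1))k/d$ | Theorems 3 and 4 |

**Contributions.** (1) We derive the bell shape of $u_t^p$ from conditions on the raw gradients. (2) We find the best bound (2) over all bell shaped laws, with no independence or convexity assumption. (3) We identify the profile and the contraction factor that error feedback produces, with finite-time bounds that allow arbitrary adaptive gradient means.

Like the gain of Shi et al., ours is a constant factor in $\delta$. Our matching upper bound shows that no larger gain exists in this noise model.

## 2 Related Work

**Gradient Sparsification.** Karimireddy et al. (2019) and Stich (2020) derive nonconvex rates from (2). Berg Thomsen et al. (2025, 2026) give tight rates over the class of all compressors satisfying (2). These results take $\delta$ as given. Moayedikia (2026) avoids $\delta$ in a different, compressed-momentum recursion, and measures a trajectory-dependent contraction constant empirically. Sahu et al. (2021) propose minimizing $\sum_t\|\epsilon_t\|^2$, and show that hard thresholding is optimal in a simplified model where the inputs do not depend on earlier selections.

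**Gradient Distribution.** The closest result is due to Beznosikov et al. (2020), who evaluate $\mathrm{Top}_k$ on particular i.i.d. inputs without feedback. The constant in Theorem 2 is their value for uniform coordinates. What we add is that this case is extremal among all bell shaped laws. Fresh Gaussian or exponential inputs gain logarithmic factors over $k/d$. Theorem 3 shows that error feedback removes those factors.

**Threshold Sampling and Particle Systems.** For one Brownian motion reset at a fixed threshold, the triangular law and the constant $1/6$ appear in Åström and Bernhardsson (2002). Lipsa and Martins (2011) use the preservation of symmetric unimodality in scalar remote estimation. Carinci et al. (2016) use order-preserving comparisons, and obtain linear profiles, for random walks with injection at the origin and removal of the rightmost particle. We draw on these ideas. In (1) the threshold is random and couples all coordinates. We control it through a waiting-time bound that holds for every $k$, $d$ and initial state (Lemma 2).

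## 3 Study on Accumulated Gradients

We consider one worker and omit $p$ until Theorem 4. We write $w^*$ for the decreasing rearrangement of $|w|$. The map $w\mapsto w^*$ is 1-Lipschitz in $\ell_1$ and in $\ell_2$. We write $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$, and $W_2$ for the quadratic Wasserstein distance between laws. The notation $O(\cdot)$ hides only absolute constants.

### 3.1 Distribution of the Accumulated Gradient

**Definition.** A random vector is *bell shaped* if it has a density $p$ with $p(w)\ge p(w')$ whenever $|w_i|\le|w_i'|$ for all $i$.

In one dimension this means symmetric and unimodal. The class contains products of Gaussian, Laplace, Student and uniform laws, centred and with arbitrary scales, and all mixtures of such products.

Let $\omega$ collect the randomness external to the worker, such as the seeds of the other workers. Let $\mathcal H_t$ be generated by $\omega$ and the messages $\mathrm{Top}_k(u_j)$, $j<t$. Thus $x_t$ is $\mathcal H_t$-measurable. Suppose that, given $\omega,g_0,\dots,g_{t-1}$, the coordinates of $g_t$ are independent and bell shaped, with $\mathcal H_t$-measurable densities.

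We claim that, given $\mathcal H_t$, the coordinates of $\epsilon_t$ are independent and each is zero or bell shaped. This holds at $t=0$, so assume it at $t$. Given $\mathcal H_t$, the vectors $g_t$ and $\epsilon_t$ are independent. A convolution of symmetric unimodal laws is symmetric unimodal (Wintner, 1938). Hence $u_t$ has a conditional density $\prod_ip_i(w_i)$ with bell shaped factors.

The next message reveals the selected set $J$ and its values. Let $\theta$ be their smallest magnitude. The other entries then have conditional density proportional to
$$\prod_{i\notin J}p_i(w_i)\mathbf 1\{|w_i|<\theta\}.$$
This proves the claim at $t+1$. Averaging over $\mathcal H_t$ gives our first result.

**Theorem 1.** *Under the condition above, $u_t$ is bell shaped at every iteration. The gradient laws may differ between coordinates and may depend on the iterates.*

### 3.2 Theoretical Analysis and Results

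**Sharp error estimate for $\mathrm{Top}_k$.** Let $u$ be bell shaped, with ordered magnitudes $a_1<\dots<a_d$, and put $\rho_j=a_j/a_{j+1}$. Condition on the positions and values of the $d-j$ largest entries. The other entries have a density $\tilde p$ on $Q=[-a_{j+1},a_{j+1}]^j$ that is nonincreasing along rays. For $0<z\le1$,
$$\Pr(\rho_j\le z\mid\cdot)=z^j\int_Q\tilde p(zw)\,dw\ge z^j.\tag{3}$$
Equality holds when $u$ is uniform on $[-1,1]^d$.

It follows that $\mathbb Ea_j^2\le\frac j{j+2}\mathbb Ea_{j+1}^2$, so $\mathbb Ea_j^2/(j(j+1))$ is nondecreasing in $j$. Therefore
$$\frac{\sum_{j\le d-k}\mathbb Ea_j^2}{\sum_{j\le d}\mathbb Ea_j^2}\le\frac{\sum_{j\le d-k}j(j+1)}{\sum_{j\le d}j(j+1)}=\Big(1-\frac kd\Big)\Big(1-\frac k{d+1}\Big)\Big(1-\frac k{d+2}\Big)=:\gamma.\tag{4}$$
This proves part (a) of the next theorem. Parts (b) and (c) are proved in Appendix A.1.

**Theorem 2.**

*(a) If $u$ is bell shaped and $\mathbb E\|u\|^2<\infty$, then*
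$$\mathbb E\|u-\mathrm{Top}_k(u)\|^2\le\gamma\,\mathbb E\|u\|^2,$$
*with equality for the uniform law on $[-1,1]^d$.*

*(b) Let $u$ be bell shaped and $0<\alpha<1/7$. With probability at least $1-2e^{-2d\alpha^2}$, inequality (2) holds simultaneously for all $k$ with $\delta=(1-7\alpha)\big(1-(1-k/d)^3\big)$.*

*(c) Let $u$ be a fixed vector whose gaps $a_j-a_{j-1}$ are nondecreasing, where $a_0=0$. Then (2) holds with $1-\delta=\gamma$.*

The condition in (c) is the discrete form of a nonincreasing histogram of $|u|$. For all $d\ge3$ we have $\gamma<(1-k/d)^2$, since with $n=d-k$ this reduces to $n+2/n<d+2/d$.

**Exact shape and contraction under error feedback.** We now allow gradients that are not centred, and take the noise to be identically distributed.

**Assumption A.** We have $g_t=\xi_t+r_t$, where $\xi_t$ is independent of $g_0,\dots,g_{t-1}$. The coordinates of $\xi_t$ are i.i.d. from a fixed bell shaped law with variance $s^2$ and fourth moment $\kappa s^4$, where $\kappa\le c$. The term $r_t$ is any square-integrable random vector, for example $\nabla f^p(x_t)$.

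Gaussian noise has $\kappa=3$ and Laplace noise has $\kappa=6$. Put
$$\sigma^2=ds^2,\qquad\beta=(\kappa/c)^{1/6},\qquad\lambda_n=2^{-\lfloor n/\lceil4c\rceil\rfloor}.$$

**Theorem 3.** *Under Assumption A there is a random vector $u_\infty$, whose law depends only on $d$, $k$ and the noise law, with the following properties. Define*
$$\delta_\infty=\frac{\mathbb E\|\mathrm{Top}_k(u_\infty)\|^2}{\mathbb E\|u_\infty\|^2},\qquad B=\frac1{\delta_\infty}-1.$$

*(a) Contraction factor. We have $\delta_\infty\ge1-\gamma$ and*
$$c+6-\kappa\ \le\ \frac6{\delta_\infty}\ \le\ c\,\big(1+O(\beta^2)\big).$$

*(b) Shape. For every 1-Lipschitz $\chi:[0,\infty)\to\mathbb R$,*
$$\mathbb E\bigg|\frac1d\sum_i\chi\Big(\frac{|u_{\infty,i}|}{s\sqrt c}\Big)-\int_0^12(1-z)\chi(z)\,dz\bigg|=O(\beta).$$

*(c) Each iteration. For every $t$,*
$$W_2(u_t^*,u_\infty^*)\le D_t:=\lambda_t\sigma\sqrt B+\|r_t\|_{L^2}+\sum_{j<t}\lambda_{t-1-j}\|r_j\|_{L^2}.$$
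*Moreover, $u_t$ satisfies (2) in expectation with $\delta=(1-4D_t/\sigma)\delta_\infty$.*

*(d) Time averages. Let $\bar r^2=\frac1T\sum_{t<T}\mathbb E\|r_t\|^2$. Then*
$$\Big(\frac1T\sum_{t<T}\mathbb E\|\epsilon_t\|^2\Big)^{1/2}\le\sigma\sqrt B+10c\,\bar r,$$
$$\frac{\sum_{t<T}\mathbb E\|\mathrm{Top}_k(u_t)\|^2}{\sum_{t<T}\mathbb E\|u_t\|^2}\ge\frac{6k}d\Big(1-O\Big(\beta^2+\frac{\sqrt c\,\bar r}\sigma+\frac cT\Big)\Big).$$

The proof is in Appendices A.2–A.5. All bounds are uniform in $k$, including $k=1$.

Part (b) answers the question of Shi et al. in this model. As $c\to\infty$, the histogram of $|u_\infty|/(s\sqrt c)$ tends to the triangular density $2(1-z)$ on $[0,1]$, whatever the noise law. Taking quantiles, if $i/d\to y\in(0,1)$ then
$$\frac{u^*_{\infty,i}}{s\sqrt c}\longrightarrow1-\sqrt y\quad\text{in probability}.$$
On this scale the squared profile is $(1-\sqrt y)^2$, where Shi et al. used the line $1-y$.

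**Convergence of TopK-SGD.** Part (d) and the usual virtual-iterate argument show that the full algorithm reaches this equilibrium. The proof is in Appendix A.6.

**Theorem 4.** *Let $f$ be $L$-smooth, let $\Delta=f(x_0)-\inf f<\infty$, and assume $\frac1P\sum_p\|\nabla f^p-\nabla f\|^2\le\zeta^2$. Let $g_t^p=\nabla f^p(x_t)+\xi_t^p$, with noise as in Assumption A that is independent across workers and iterations. If $\eta<1/(11cL)$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac1{(1-11c\eta L)^2}\Big[\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}P+\eta^2L^2\big(\sigma\sqrt B+10c\zeta\big)^2\Big].$$
*If $\zeta=0$ and $\eta=1/\sqrt T$, then for each worker, as $T\to\infty$,*
$$\frac{\sum_{t<T}\mathbb E\|u_t^p-\mathrm{Top}_k(u_t^p)\|^2}{\sum_{t<T}\mathbb E\|u_t^p\|^2}\longrightarrow1-\delta_\infty.$$

For $\zeta=0$ the residual enters through $B\sigma^2\approx c\sigma^2/6$. The corresponding quantity in Shi et al. is about $c^2G^2$, where $G^2\ge\sigma^2$ bounds the second moment of the gradients. The order of our rate is already known (Stich, 2020). The new statements are the exact residual constant and the limiting contraction factor.

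### 3.3 Comparison with Other Selection Rules

Let $r_t=0$. Consider any *causal* rule, which chooses a set $J_t$ from the past, $u_t$ and private randomness, sends those entries, and resets them to zero. Suppose that $\mathbb E\sum_{t<T}|J_t|\le kT$. Hard thresholding and the $\mathrm{Gaussian}_k$ operator of Shi et al. are covered whenever they meet this budget.

Let $\mathcal V$ list all values sent before time $T$ together with the $d$ entries of $\epsilon_T$. Telescoping the second and fourth powers gives
$$\mathbb E\sum_{v\in\mathcal V}v^2=T\sigma^2,\qquad\mathbb E\sum_{v\in\mathcal V}v^4=6s^2\sum_{t<T}\mathbb E\|\epsilon_t\|^2+T\kappa s^2\sigma^2.$$
Since $\mathbb E|\mathcal V|\le kT+d$, the Cauchy–Schwarz inequality yields the following bound.

**Proposition 1.** *Every such rule satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\epsilon_t\|^2\ge\frac{\sigma^2}6\Big(\frac{cT}{T+c}-\kappa\Big).$$

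By Theorem 3, $\mathrm{Top}_k$ attains this bound within a factor $1+o(1)$ as $c\to\infty$ and $T/c\to\infty$. It therefore asymptotically solves the total error problem of Sahu et al. in this noise model, with feedback taken into account.

For random selection, $\mathbb E\|\epsilon_{t+1}\|^2=(1-1/c)(\mathbb E\|\epsilon_t\|^2+\sigma^2)$. The limit is $(c-1)\sigma^2$, asymptotically six times larger.

## 4 Numerical Values of the Bounds

We report no experiments and only evaluate the bounds. The constant hidden in Theorem 3(a) is large. For large models at a fixed compression ratio, Appendix A.7 gives a much narrower interval.

**Proposition 2.** *Fix $c\ge18$ and a symmetric log-concave noise law. As $d\to\infty$ with $d/k=c$,*
$$c+6-\kappa\le6/\delta_\infty\le c+10+o(1).$$

At the ratio $k=0.001d$ used by Shi et al., and with $d\to\infty$, the values are as follows.

| Bound | $\delta$ |
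|---|---|
| Worst case | $0.001000$ |
| Shi et al. (2019) | $0.001999$ |
| Theorem 2 | $0.002997$ |
| Equilibrium value for Gaussian noise | between $0.00594$ and $0.00599$ |

## 5 Conclusion

A bell shape alone gives the contraction factor $1-\gamma\approx3k/d$, and this cannot be improved. With i.i.d. bell shaped noise, error feedback drives the input to a triangular histogram, where the factor is $(6+o(1))k/d$. For centred independent coordinates with unequal variances, Theorems 1 and 2 still give $1-\gamma$ at every iteration. Whether the constant 6 persists in that case remains open.

## A Appendix

### A.1 Proof of Theorem 2(b) and (c)

The conditioning in (3) determines $\rho_{j+1},\dots,\rho_{d-1}$. Successive quantile couplings, from $j=d-1$ downwards, therefore give a uniform vector $U$ on $[-1,1]^d$ with $\rho_j(u)\le\rho_j(U)$ for all $j$.

The share $\|\mathrm{Top}_k(u)\|^2/\|u\|^2$ is a function of these ratios. Increasing $\rho_j$ multiplies $a_1,\dots,a_j$ by a common factor above one, which cannot increase the share. So for every $k$, the share of $u$ is at least that of $U$.

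Let $q$ be the empirical quantile function of $|U|$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\sup_z|q(z)-z|\le\alpha$ with probability at least $1-2e^{-2d\alpha^2}$. Put $I=\int_{1-k/d}^1z^2dz$, so that $I\ge k/(3d)$. On this event, Minkowski's inequality bounds the share of $U$ by
$$\frac{\int_{1-k/d}^1q^2}{\int_0^1q^2}\ge3I\Big(\frac{1-\sqrt3\alpha}{1+\sqrt3\alpha}\Big)^2\ge3I(1-7\alpha).$$
Since $3I=1-(1-k/d)^3$, this proves (b).

In (c), $a_j/j$ is nondecreasing. Hence so is $a_j^2/(j(j+1))$, and (4) applies. ∎

### A.2 Waiting Time of a Coordinate

The *free chain* is the residual recursion with $r_t=0$, started from any $\epsilon_0=e\in\mathbb R^d$. Ties among the magnitudes of its inputs have probability zero. Inequalities between vectors are entrywise.

**Lemma 1.** *If $e^*\le\tilde e^*$, two noise vectors can be coupled so that $(e+\xi)^*\le(\tilde e+\tilde\xi)^*$.*

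*Proof.* For scalar bell shaped $\xi$, the probability $\Pr(|a+\xi|\le z)$ is nonincreasing in $|a|$ (Anderson, 1955). Match coordinates of equal rank and use independent quantile couplings. Sorting preserves the resulting inequalities. ∎

Let $q_n(e,i)$ be the probability that the free chain from $e$ does not select $i$ in steps $0,\dots,n-1$. Put $p_n=\sup_{e,i}q_n(e,i)$, so that $p_0=1$.

**Lemma 2.** *For $n\ge1$ we have $p_n\le c/n$ and $p_n\le\lambda_n^2$.*

*Proof.* We first show that smaller coordinates wait longer:
$$|e_j|\le|e_i|\quad\Longrightarrow\quad q_n(e,j)\ge q_n(e,i).\tag{5}$$
Run two copies from $e$, tagging $j$ in the first and $i$ in the second. Initially the first copy has the smaller tagged magnitude and the larger sorted vector of $d-1$ untagged magnitudes. Apply Lemma 1 separately to the tagged and untagged parts. Both comparisons then persist when noise is added.

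A tagged entry is unselected exactly when it lies below the $k$-th largest untagged entry. If it is unselected in the second copy, it is therefore unselected in the first. Both copies then reset their $k$ largest untagged entries, which preserves the comparisons. Induction proves (5).

Now fix $i$. Let $N_t$ count the coordinates whose last selection among steps $0,\dots,n-1$ occurs at step $t$. Then $\sum_tN_t\le d$. The $k$ coordinates in the selected set $J_t$ are zero in $\epsilon_{t+1}$. By the Markov property and (5),
$$\mathbb EN_t=\mathbb E\sum_{j\in J_t}q_{n-1-t}(\epsilon_{t+1},j)\ge k\,\mathbb Eq_{n-1-t}(\epsilon_{t+1},i)\ge k\,q_n(e,i).$$
Summing over $t$ gives $nk\,q_n(e,i)\le d$.

The Markov property also gives $p_{n+n'}\le p_np_{n'}$. Since $p_{\lceil4c\rceil}\le1/4$, the second bound follows. ∎

Using $\lceil4c\rceil\le5c$, we record that
$$\sum_{n\ge0}\lambda_n\le10c,\qquad\sum_{n\ge0}\lambda_n^2\le7c,\qquad\sum_{n\ge0}p_n^2\le1+\int_0^\infty\min\{1,c^2/z^2\}\,dz\le3c.\tag{6}$$

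### A.3 Contraction of the Sorted Chain

Let $S$ delete the first $k$ entries of a vector and append $k$ zeros. With independent noise vectors, define
$$\Phi_t(e)=S(e+\xi_t)^*,\qquad\Psi_n=\Phi_{n-1}\circ\dots\circ\Phi_0,\qquad\Psi_0=\mathrm{id}.$$
Following each entry through the sortings and sign changes recovers the free chain. Its noise is a signed permutation of $\xi_t$ determined by the past, so it is again i.i.d. with the same law. In particular, for $n\ge1$, $\Psi_n(e)$ has the law of $\epsilon_n^*$ in the free chain from $e$.

**Lemma 3.** *For $\ell\in\{1,2\}$,*
$$\mathbb E\|\Psi_n(e)-\Psi_n(\tilde e)\|_\ell^\ell\le p_n\|e-\tilde e\|_\ell^\ell.$$

*Proof.* Fix a starting point $w$. Almost surely, every vector being sorted has distinct nonzero magnitudes, so $\Psi_n$ is affine near $w$. Column $i$ of its Jacobian is zero if entry $i$ has been selected. The remaining columns are signed unit vectors with distinct supports. Hence
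$$\mathbb E\|D\Psi_n(w)h\|_\ell^\ell=\sum_iq_n(w,i)|h_i|^\ell\le p_n\|h\|_\ell^\ell.$$
Every realization of $\Psi_n$ is Lipschitz. Integrate its derivative along the segment from $e$ to $\tilde e$, and apply Jensen's inequality and Fubini's theorem. ∎

Thus $\lceil4c\rceil$ steps contract $W_2$ by a factor $1/2$. By Banach's fixed point theorem, the sorted chain has a unique square-integrable invariant law and converges to it in $W_2$. Let $\epsilon_\infty$ have this law, and define $u_\infty=\epsilon_\infty+\xi$ with independent noise.

For every $\ell\ge1$ we have $\|Sw^*\|_\ell^\ell\le(1-1/c)\|w\|_\ell^\ell$. Minkowski's inequality along the chain from zero, followed by Fatou's lemma, gives
$$\Big(\frac1d\mathbb E\|u_\infty\|_\ell^\ell\Big)^{1/\ell}\le\frac{\|\xi_{0,1}\|_{L^\ell}}{1-(1-1/c)^{1/\ell}}.\tag{7}$$
In particular, $u_\infty$ and $\epsilon_\infty$ have finite fourth moments.

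**Lemma 4.** *If $F(e)=\sum_i\chi(|e_i|)$ with $\chi$ 1-Lipschitz, then $\operatorname{Var}F(\epsilon_\infty)\le3cds^2$.*

*Proof.* By Lemma 3 with $\ell=1$, the function $\mathbb E[F(\Psi_t(0))\mid\xi_0,\dots,\xi_j]$ is $p_{t-1-j}$-Lipschitz in each coordinate of $\xi_j$. The Efron–Stein inequality bounds a variance by half the sum of the expected squared changes caused by resampling one coordinate. So the $j$-th Doob martingale increment has variance at most $ds^2p_{t-1-j}^2$. Sum over $j$ using (6), and let $t\to\infty$ using the $W_2$ convergence. ∎

### A.4 Proof of Theorem 3(a) and (b)

The bound $\delta_\infty\ge1-\gamma$ follows by applying Theorems 1 and 2 to the free chain from zero and passing to the limit. For the rest, rescale so that $s=1$.

**Step 1: an exact formula.** Let $v$ be the magnitude of a uniformly chosen selected entry of $u_\infty$. The next residual $\epsilon'=Su_\infty^*$ has the law of $\epsilon_\infty$. For every even continuous $\varphi$ with $\varphi(0)=0$ and at most quartic growth, it follows that
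$$k\,\mathbb E\varphi(v)=\mathbb E\sum_i\big[\varphi(\epsilon_{\infty,i}+\xi_i)-\varphi(\epsilon_{\infty,i})\big].\tag{8}$$
The choice $\varphi(z)=z^2$ gives $\mathbb Ev^2=c$. Hence $\mathbb E\|\mathrm{Top}_k(u_\infty)\|^2=\sigma^2$ and $\mathbb E\|\epsilon_\infty\|^2=B\sigma^2$. The choice $\varphi(z)=z^4$ gives $\mathbb Ev^4=c(6B+\kappa)$. Together these yield
$$\frac6{\delta_\infty}=c+6-\kappa+\frac{\operatorname{Var}(v^2)}c.\tag{9}$$
This proves the lower bound on $6/\delta_\infty$.

**Step 2: the transmitted magnitude concentrates.** For $a\ge0$, let $F_a=\sum_i(\epsilon_i'-a)_+$. Since $v\ge\|\epsilon'\|_\infty$, the event $v\le a$ implies $F_a=0$. By Cauchy–Schwarz, $(\mathbb EF_a)^2\le\Pr(F_a>0)\,\mathbb EF_a^2$. Lemma 4 therefore gives
$$\Pr(v\le a)\,\mathbb EF_a^2\le\operatorname{Var}F_a\le3cd.\tag{10}$$

Apply (8) to $\varphi(z)=(|z|-a)_+^3$, whose second derivative is 6-Lipschitz. Taylor's theorem and $\mathbb E|\xi_i|^3\le\sqrt\kappa$ give
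$$\mathbb E(v-a)_+^3\le\frac3k\mathbb EF_a+c\sqrt\kappa.$$
Combining this with (10),
$$\sqrt{\Pr(v\le a)}\;\mathbb E(v-a)_+^3\le c\big(\sqrt{27/k}+\sqrt\kappa\big)\le7c\sqrt\kappa=:b^3.\tag{11}$$

Let $m$ be a median of $v$. For $0<z\le m$, take $a=m-z$. Then $\mathbb E(v-a)_+^3\ge z^3/2$, so $\Pr(v\le m-z)\le4b^6/z^6$. Integrating,
$$\mathbb E(m-v)_+^4\le\int_0^\infty4z^3\min\{1,4b^6/z^6\}\,dz\le8b^4.$$

For the upper tail, take $a=m$. Then (11) gives $\|(v-m)_+\|_{L^2}\le2^{1/6}b$, and (10) gives $\mathbb EF_m^2\le6cd$. Apply (8) to $\varphi(z)=(|z|-m)_+^4$, whose third derivative is 24-Lipschitz. The odd noise moments vanish, and $\sum_i(\epsilon_i'-m)_+^2\le(v-m)_+F_m$. Hence
$$\mathbb E(v-m)_+^4\le\frac6k\mathbb E\big[(v-m)_+F_m\big]+\kappa c\le17bc+\kappa c\le3b^4,$$
where the last step uses $1\le\kappa\le c$.

Thus $\|v-m\|_{L^4}\le2b$. Since $\|v\|_{L^2}=\sqrt c$, we also have $|m-\sqrt c|\le2b$. As $b\le2\beta\sqrt c$, the variable $V=v/\sqrt c$ satisfies
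$$\|V-1\|_{L^4}\le8\beta.\tag{12}$$
Therefore $\operatorname{Var}(v^2)=c^2\,\mathbb E(V^2-1)^2\le c^2(8\beta)^2(2+8\beta)^2$. Substituting into (9), and using $1/c\le\beta^6\le1$, proves (a).

**Step 3: the histogram.** We may assume $\chi(0)=0$. Define the even function $H$ by $H''(z)=2\chi(|z|)$ and $H(0)=H'(0)=0$. Then
$$H(1)=\int_0^12(1-z)\chi(z)\,dz,\qquad|H'(z)|\le z^2.$$
Apply (8) to $\varphi(z)=H(z/\sqrt c)$. Taylor's theorem and (12) give
$$\frac1d\,\mathbb E\sum_i\chi(\epsilon_{\infty,i}/\sqrt c)=\mathbb EH(V)+O\big(\sqrt{\kappa/c}\big)=H(1)+O(\beta).$$
By Lemma 4, the empirical average on the left has variance at most $3/d$. Replacing $\epsilon_\infty$ by $|u_\infty|$ changes it by at most $c^{-1/2}$ in $L^1$. Since $d^{-1/2}\le c^{-1/2}\le\beta$, part (b) follows. ∎

### A.5 Proof of Theorem 3(c) and (d)

We restore the scale $s$, and replace the true gradients by noise one step at a time. For $0\le j\le t$, let $\nu_j$ be the law of $\Psi_{t-j}(\epsilon_j^*)$, where $\epsilon_j$ is the true residual and $\Psi$ uses fresh noise. Then $\nu_t$ is the law of $\epsilon_t^*$, and $\nu_0$ is the law of $\Psi_t(0)$.

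Because $\xi_j$ is independent of $\epsilon_j$, the laws $\nu_j$ and $\nu_{j+1}$ are obtained by applying $\Psi_{t-j-1}$ to
$$S(\epsilon_j+\xi_j)^*\qquad\text{and}\qquad S(\epsilon_j+\xi_j+r_j)^*.$$
These vectors differ by at most $\|r_j\|$. Lemmas 2 and 3 give
$$W_2(\nu_t,\nu_0)\le\sum_{j<t}\lambda_{t-1-j}\|r_j\|_{L^2},\qquad W_2(\nu_0,\epsilon_\infty)\le\lambda_t\sigma\sqrt B.\tag{13}$$
Adding a common noise vector and sorting does not increase $W_2$. Adding $r_t$ costs at most $\|r_t\|_{L^2}$. Hence $W_2(u_t^*,u_\infty^*)\le D_t$.

Both $\|\mathrm{Top}_k(u)\|$ and $\|u\|$ are 1-Lipschitz functions of $u^*$. So
$$\|\mathrm{Top}_k(u_t)\|_{L^2}\ge\sigma-D_t,\qquad\|u_t\|_{L^2}\le(\sigma+D_t)/\sqrt{\delta_\infty}.$$
For $0\le z\le1/4$ we have $(\frac{1-z}{1+z})^2\ge1-4z$, which proves (c) when $D_t\le\sigma/4$. For larger $D_t$ the contraction claim is trivial.

For (d), apply Lemma 1 repeatedly to the free chains from $0$ and from $\epsilon_\infty$. This shows $\|\Psi_t(0)\|_{L^2}\le\sigma\sqrt B$. By (13),
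$$\|\epsilon_t\|_{L^2}\le\sigma\sqrt B+\sum_{j<t}\lambda_{t-1-j}\|r_j\|_{L^2}.\tag{14}$$
Young's convolution inequality and (6) give the first claim.

Put $h=\sqrt c\,\bar r/\sigma$, and note that $B+1=1/\delta_\infty\le c$ by (2). By the first claim, the root mean square of $\|\epsilon_t+\xi_t\|_{L^2}$ over $t<T$ is at most $\sigma\delta_\infty^{-1/2}+10c\bar r$. That of $\|u_t\|_{L^2}$ is therefore at most
$$\sigma\delta_\infty^{-1/2}+11c\bar r\le\sigma\sqrt{c/6}\,\big(1+O(\beta^2+h)\big).$$

Next,
$$\mathbb E\|\mathrm{Top}_k(u_t)\|^2\ge\mathbb E\|\epsilon_t\|^2-\mathbb E\|\epsilon_{t+1}\|^2+\sigma^2-2\|\epsilon_t+\xi_t\|_{L^2}\|r_t\|_{L^2}.$$
By (14), (6) and Cauchy–Schwarz, $\mathbb E\|\epsilon_T\|^2\le2c\sigma^2+14cT\bar r^2$. Summing over $t$ gives
$$\frac1T\sum_{t<T}\mathbb E\|\mathrm{Top}_k(u_t)\|^2\ge\sigma^2\big(1-2h-34h^2-2c/T\big).$$
Dividing by the bound on $\frac1T\sum_t\mathbb E\|u_t\|^2$ proves the second claim. ∎

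### A.6 Proof of Theorem 4

We use the virtual iterates of Stich et al. (2018) and Karimireddy et al. (2019). The point $\tilde x_t=x_t-\frac\eta P\sum_p\epsilon_t^p$ satisfies $\tilde x_{t+1}=\tilde x_t-\frac\eta P\sum_pg_t^p$. Put
$$X^2=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2,\qquad E^2=\frac1{TP}\sum_{t<T}\sum_p\mathbb E\|\epsilon_t^p\|^2.$$
Apply the descent lemma at $\tilde x_t$, together with
$$-2\langle\nabla f(\tilde x_t),\nabla f(x_t)\rangle\le-\|\nabla f(x_t)\|^2+L^2\|x_t-\tilde x_t\|^2.$$
Taking expectations and summing gives
$$(1-\eta L)X^2\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}P+\eta^2L^2E^2.$$

Theorem 3(d) with $r_t=\nabla f^p(x_t)$, and Minkowski's inequality over the workers, give $E\le\sigma\sqrt B+10c(\zeta+X)$. Let $A$ be the bracket in Theorem 4. Then
$$\sqrt{1-\eta L}\,X\le\sqrt A+10c\eta LX.$$
Since $\sqrt{1-\eta L}\ge1-c\eta L$, the rate follows.

If $\zeta=0$ and $\eta=1/\sqrt T$, then $\bar r=X\to0$. By (6), the root mean square of $D_t$ over $t<T$ is at most $\sigma\sqrt{7cB/T}+11cX$, which tends to zero. By Theorem 3(c), the time averages of $\mathbb E\|\mathrm{Top}_k(u_t^p)\|^2$ and $\mathbb E\|u_t^p\|^2$ converge to $\sigma^2$ and $\sigma^2/\delta_\infty$. ∎

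### A.7 Proof of Proposition 2

The lower bound is part of Theorem 3(a). Set $s=1$, and let $Y$ be a uniformly chosen entry of $\epsilon_\infty$. Log-concave noise has all moments, so (7) bounds every moment of $Y$ and $v$ uniformly in $d$. Along any subsequence, we may pass to a further subsequence on which both laws converge with all moments. We keep the same letters for the limits, and put $\tau=\operatorname{ess\,inf}v$. Then $\tau\le\sqrt c$.

Before the limit, (10) gives
$$\Pr(v\le a)\big(\mathbb E(Y-a)_+\big)^2\le3/k.$$
Letting $k\to\infty$ for each $a>\tau$ shows that $0\le Y\le\tau$ in the limit. Now apply (8) to bounded continuous functions vanishing on $[-\tau,\tau]$. For scalar noise $\xi$ independent of $Y$, the limit satisfies
$$\Pr(v>\tau+z)=c\Pr(|Y+\xi|>\tau+z)\qquad(z\ge0).$$

The tail $\bar F(z)=\Pr(\xi>z)$ is log-concave, so $\bar F(a+z)\le\bar F(a)\bar F(z)/\bar F(0)$ for $a,z\ge0$. Using this with $a=\tau-Y$ and $a=\tau+Y$ gives
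$$\Pr(v>\tau+z)\le\Pr(v>\tau)\Pr(|\xi|>z).$$
So $v-\tau$ is stochastically dominated by $|\xi|$, and
$$\operatorname{Var}(v^2)\le\big\|2\tau(v-\tau)+(v-\tau)^2\big\|_{L^2}^2\le(2\sqrt c+\sqrt\kappa)^2.$$
By (9),
$$\limsup\frac6{\delta_\infty}\le c+10-\kappa+4\sqrt{\kappa/c}+\kappa/c.$$
For $c\ge18$ and $\kappa\ge1$, the right side is at most $c+10$. ∎
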